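# NEAREST-NEIGHBOR DISTRIBUTED LEARNING WHEN EACH SENSOR CAN TRANSMIT ONLY ONCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In distributed Nearest-Neighbor (NN) regression by ordered transmissions, the $k$ sensors closest to a query send their labels. We ask how long this keeps working when i.i.d. queries arrive from the training distribution and each of the $n$ sensors has energy for one transmission. First, for square-integrable labels on any separable metric space, the classical $(1+1/k)\times$MMSE performance is retained on average over all $n/k$ queries, as $n/k\to\infty$. Second, for bounded Euclidean data of covering dimension $s$, with Lipschitz regression function and constant noise variance, the worst-case breakdown occurs at a surviving fraction $(n/k)^{-\min(1/2,1/s)+o(1)}$. The guarantee holds in every ambient dimension; for $s>2$, the examples showing sharpness use a fixed ambient dimension larger than $s$. As a by-product, greedy online matching of two i.i.d. samples from *any* one distribution on $[0,1]^d$, $d\ge3$, has expected cost $O(n^{1-1/d}\log^2n)$.

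***Index Terms***— Distributed learning, Nonparametric regression, Ordered transmissions, Network lifetime, Greedy matching.

## 1. DISTRIBUTED LEARNING MODEL

Let $X$ have an unknown law $\mu$ on a separable metric space with distance $\rho$, and let $Y$ be a real label with $\mathbb E\{Y^2\}<\infty$. Write $r^*(x)$ and $\sigma^2(x)$ for the conditional mean and variance of $Y$. The Minimum Mean Square Error is $\mathrm{MMSE}=\mathbb E\{\sigma^2(X)\}$. Each of $n$ sensors stores an independent copy $(X_i,Y_i)$ of $(X,Y)$.

In the scheme of Marano, Matta and Willett [1], a Fusion Center (FC) broadcasts a query, the sensors start timers proportional to their distances from it, and the FC averages the first $k$ labels that arrive. Under smoothness conditions, the error tends to $(1+1/k)\,\mathrm{MMSE}$ [2].

The purpose of that scheme is to save energy, yet its analysis covers one query. We consider a stream $(Q_t,Y_t')$, $t=0,1,\dots$, of further independent copies of $(X,Y)$, and assume that a sensor dies once it has transmitted. With $n=km$, the network can answer $m$ queries, and a fraction
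$$\varepsilon_t=1-t/m$$
of it is alive when query $t$ arrives. If $\hat Y_t$ is the average of the labels received, the *excess error* is
$$\mathcal E_t=\mathbb E\{(\hat Y_t-Y_t')^2\}-(1+1/k)\,\mathrm{MMSE}. \tag{1}$$
Rates will be stated for the following class.

DEFINITION 1. *Let $s>0$ and $A\ge1$. A distribution belongs to $\mathcal C(s,A)$ if:*

- *$X$ lies in a subset of some Euclidean space $\mathbb R^d$, of diameter at most $1$, which is covered by $A\delta^{-s}$ sets of diameter at most $\delta$ for every $\delta\in(0,1]$;*
- *$r^*$ is $1$-Lipschitz and $\sigma^2$ is constant.*

Every subset of $\mathbb R^d$ of diameter at most $1$ meets the first condition with $s=d$ and $A$ depending on $d$.

## 2. RELATED WORK AND MAIN CONTRIBUTIONS

Ordered transmissions are due to Blum and Sadler [3]. They were used in [1] to bring NN rules into the distributed learning framework of [4]. With reusable data, the $k$-NN rule is universally consistent in $\mathbb R^d$ [5], but not in every separable metric space [6], where other rules are needed [7]. Blanchard [8] showed that deleting a point after two uses makes 1-NN universal for noiseless online learning. That is the closest precedent for our first result.

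For $k=1$, our process is the greedy algorithm for online metric matching. Against an adversary it is exponentially bad [9]. For i.i.d. *uniform* data it is optimal up to a constant on an interval [10] and, by recent work of Yang and Yu [11], on cubes of dimension $d\ge3$. The latter proof passes through the flat torus. Other algorithms have strong guarantees [12, 13], but they need the server positions, which our FC never learns. We know of no comparable bound for greedy under a general distribution in dimension $d\ge2$.

The difficulty is that the survivors are not a sample from $\mu$. An exhausted region passes its queries to its neighbors, which may be exhausted in turn. We determine how far this can go.

i) *The whole lifetime.* Both limits of [1], twice the MMSE with one transmission and the MMSE with one-bit labels, hold on average until the last sensor dies. This is true in every separable metric space (Theorem 1).

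ii) *Individual queries.* On $\mathcal C(s,A)$, the excess error vanishes uniformly while $\varepsilon_t\ge m^{-\gamma}$ with $\gamma<\min(1/2,1/s)$ (Theorem 2). For any larger $\gamma$ it need not vanish (Theorem 3). The Euclidean norm is essential to the bound (Proposition 1).

As a preview, take $k=1$. If $\mu$ has two equal atoms, ordinary fluctuations can empty one of them when about $\sqrt n$ sensors remain. One might expect this to be the general picture, and it is for $s\le2$. For $s=4$, however, a region of constant probability can be empty with almost $n^{3/4}$ sensors alive, and this exponent is the worst possible.

## 3. NEAREST-SURVIVOR ACCESS

The protocol is that of [1], with no energy management added:

1) each live sensor sets its timer according to $\rho(X_i,Q_t)$;
2) the first $k$ sensors transmit and die, and the FC stops the others.

Let $S_t$ be the set of sensors alive before query $t$. Let $N_t(x)$ consist of the $k$ members of $S_t$ nearest to $x$, with ties broken by index. Since the selection ignores the labels,
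$$\mathcal E_t=\mathbb E\Big\{\Big[\frac1k\sum_{i\in N_t(Q_t)}\big(r^*(X_i)-r^*(Q_t)\big)\Big]^2\Big\}+\frac1{k^2}\,\mathbb E\sum_{i\in N_t(Q_t)}\big(\sigma^2(X_i)-\sigma^2(Q_t)\big). \tag{2}$$

We write $\mu f=\int f\,d\mu$. Define the random probability measures
$$\nu_t=\int\frac1k\sum_{i\in N_t(x)}\delta_{X_i}\,\mu(dx),\qquad M_t=\frac1m\sum_{u<t}\nu_u+\frac1n\sum_{i\in S_t}\delta_{X_i}. \tag{3}$$
Thus $M_t$ adds the predicted consumption to what is left. The survivors may be far from $\mu$, but $M_t$ is close to it.

LEMMA 1 *(Balance). For every Borel set $B$ and every $t\le m$,*
$$\mathbb E\{[M_t(B)-\mu(B)]^2\}\le 2\mu(B)/m. \qquad\square$$

*Proof.* $M_0$ is the empirical measure of the sensors, so $M_0(B)$ has mean $\mu(B)$ and variance at most $\mu(B)/n$. Let $\xi_u\in[0,1]$ be the fraction of $N_u(Q_u)$ located in $B$. Given the sensors and the earlier queries, $\xi_u$ has mean $\nu_u(B)$. Hence $M_t(B)$ is a martingale with increments $(\nu_u(B)-\xi_u)/m$.

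Every sensor is used exactly once, so $\sum_{u<m}\mathbb E\{\xi_u\}=m\mu(B)$. The variances of the increments therefore sum to at most $\mu(B)/m$. •

## 4. UNIVERSAL LEARNING OVER THE WHOLE LIFETIME

The one-bit scheme of [1] replaces each label $y$ by an independently randomized value in $\{-V,V\}$ with mean $y\,I(|y|\le V)$.

THEOREM 1 *(Lifetime performance). Fix any distribution on a separable metric space with $\mathbb E\{Y^2\}<\infty$. Let $m\to\infty$, with $k$ depending arbitrarily on $m$. Then*
$$\frac1m\sum_{t<m}|\mathcal E_t|\longrightarrow0 .$$
*If also $k\to\infty$, $V\to\infty$ and $V^2/k\to0$, the mean square error of the one-bit scheme, averaged over $t<m$, tends to the* MMSE. □

*Proof.* Put
$$g_t(x)=\frac1k\sum_{i\in N_t(x)}\min\{1,\rho(x,X_i)\},\qquad \alpha_t=\mathbb E\{\mu g_t\}.$$
The function $g_t$ is the minimum of such averages over all $k$-subsets of $S_t$. It is therefore $1$-Lipschitz for the metric $\min\{1,\rho\}$, which gives $\nu_ug_t\le\mu g_t+\mu g_u$.

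Fix $\delta>0$. Choose disjoint cells $B_1,\dots,B_L$ of diameter at most $\delta$ that leave out mass at most $\delta$. Let $f$ equal the infimum of $g_t$ on each cell, and zero elsewhere. Then $0\le f\le g_t\le1$ and $\mu(g_t-f)\le2\delta$, so Lemma 1 yields
$$\mathbb E\{\mu g_t-M_tg_t\}\le2\delta+\sqrt{2L/m}.$$
A survivor whose cell holds at least $k$ survivors has $g_t\le\delta$. Hence
$$\frac1n\,\mathbb E\sum_{i\in S_t}g_t(X_i)\le2\delta+L/m .$$
With $D=4\delta+\sqrt{2L/m}+L/m$, definition (3) now gives
$$(m-t)\,\alpha_t\le G_t:=mD+\sum_{u<t}\alpha_u .$$
It follows that $(m-t+1)G_t$ is nonincreasing in $t$. Taking $t=\lceil(1-\eta)m\rceil$, and bounding the later terms by $1$, we get
$$\frac1m\sum_{u<m}\alpha_u\le 2D/\eta+\eta .$$
Letting $m\to\infty$, then $\delta\to0$, then $\eta\to0$, shows that the left side vanishes.

Now choose $t$ uniformly, put $Q=Q_t$, and let $Z$ be the position of a uniformly chosen member of $N_t(Q_t)$. We have shown that $\rho(Q,Z)\to0$ in probability. Since the sets $N_t(Q_t)$ partition the sensors, *both $Q$ and $Z$ have law $\mu$*. Bounded Lipschitz functions are dense in $L^p(\mu)$, so
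$$\mathbb E|f(Z)-f(Q)|^p\to0\qquad\text{for all } f\in L^p(\mu),\ p=1,2.$$
Applying this to $r^*$ and $\sigma^2$ in (2), with Jensen's inequality, proves the first claim.

With one-bit labels, randomization adds a variance of at most $V^2/k$. By Jensen's inequality and the partition property, the squared truncation error has lifetime average at most $\mathbb E\{Y^2I(|Y|>V)\}$. Both vanish, and the second claim follows from the first. •

Stone's geometric lemma, which limits how often a point can be a nearest neighbor, is not needed here: the battery imposes that limit. This is why the counterexamples of [6] do not apply.

## 5. A SUFFICIENT RESERVE IN EUCLIDEAN SPACE

Theorem 1 does not say when the answers deteriorate. Define
$$g_t(x)^2=\frac1k\sum_{i\in N_t(x)}\|x-X_i\|^2,\qquad a_t^2=\mathbb E\{\mu(g_t^2)\}.$$
This new $g_t$ is the distance-to-measure function of [14]. As a minimum over $k$-subsets of $S_t$, it is $1$-Lipschitz in $x$ and nondecreasing in $t$. For $m\ge2$ put
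$$w=\begin{cases}m^{-1/s},&s>2,\\ m^{-1/2}\log m,&s=2,\\ m^{-1/2},&s<2.\end{cases}$$
In this section $C$ denotes constants that depend only on $s$ and $A$.

THEOREM 2 *(Sufficient reserve). For every distribution in $\mathcal C(s,A)$, all $k\ge1$, $m\ge2$ and $t<m$,*
$$0\le\mathcal E_t\le a_t^2\le C\left[\frac{w\log(e/\varepsilon_t)}{\varepsilon_t}\right]^2,\qquad \frac1m\sum_{t<m}a_t\le Cw\log^2m. \tag{4}$$
□

For $k=1$ the last inequality is the matching bound stated in the abstract. The order $n^{1-1/d}$ is unavoidable already for the uniform law, for which [11] is sharper by our logarithmic factor. For $s>2$, fixed $\varepsilon_t$ and $k\asymp n^{2/(s+2)}$, the theorem gives the usual rate $n^{-2/(s+2)}$ above the MMSE.

*Proof.* The first two inequalities follow from (2). The rest takes three steps.

*Step 1: two approximation bounds.* We show that
$$\mathbb E\{(\mu-M_t)(g_t^2)\}\le Cwa_t,\qquad \frac1n\sum_{i\in S_t}g_t(X_i)^2\le Cw^2. \tag{5}$$
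We use chaining, as in [15]. Let $J=\lceil s^{-1}\log_2m\rceil$. For $0\le j\le J$, take a $2^{-j}$-net with at most $A2^{js}$ points, using a single point for $j=0$. Map each $x$ to the finest net, and each net point to the next coarser net. This gives nested partitions $\Pi_j$ with at most $A2^{js}$ cells, of diameter at most $\delta_j=2^{2-j}$.

Let $f_j(x)$ be the infimum of $g_t^2$ over the cell of $\Pi_j$ containing $x$. Then $f_0$ is constant, $f_{j-1}\le f_j\le g_t^2$, and
$$g_t^2-f_j\le g_t^2-(g_t-\delta_j)_+^2\le2\delta_jg_t .$$
Put $\chi_j^2=\sum_{B\in\Pi_j}[\mu(B)-M_t(B)]^2/\mu(B)$, omitting null cells. Telescoping and applying Cauchy–Schwarz on each partition,
$$(\mu-M_t)(g_t^2)\le2\,\|g_t\|_{L^2(\mu)}\Big(\delta_J+\sum_{j=1}^J\delta_{j-1}\chi_j\Big).$$
By Lemma 1, $\mathbb E\{\chi_j^2\}\le2A2^{js}/m$. The bracket therefore has $L^2$ norm at most $Cw$, which proves the first bound in (5).

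A survivor with $g_t>\delta_j$ lies in a cell of $\Pi_j$ holding fewer than $k$ survivors. There are at most $kA2^{js}$ such sensors. The second quantity in (5) is thus at most $\delta_J^2+\sum_{j=1}^J\delta_{j-1}^2A2^{js}/m\le Cw^2$.

*Step 2: an energy inequality.* Define the mean displacement and the inner product
$$b_t(x)=\frac1k\sum_{i\in N_t(x)}(X_i-x),\qquad [b,b']=\mathbb E\int\langle b(x),b'(x)\rangle\,\mu(dx).$$
Note that $[b_t,b_t]\le a_t^2$. Let $u<t$. The set $N_t(x)$ is a competitor in the minimum defining $g_t$ at any point, so
$$\frac1k\sum_{i\in N_u(x)}g_t(X_i)^2\le\frac1{k^2}\sum_{i\in N_u(x)}\sum_{l\in N_t(x)}\|X_i-X_l\|^2=g_u(x)^2+g_t(x)^2-2\langle b_u(x),b_t(x)\rangle .$$
This holds for every realization and every $x$. Integrating over $x$ bounds $\nu_u(g_t^2)$. Inserting the result in (3) and using (5),
$$(m-t)\,a_t^2\le\sum_{u<t}a_u^2-2\sum_{u<t}[b_u,b_t]+Cmw(a_t+w). \tag{6}$$

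Sum (6) over $t<T$, where $1\le T\le m-1$. The cross terms complete a square:
$$-2\sum_{u<t<T}[b_u,b_t]=\sum_{t<T}[b_t,b_t]-\Big[\sum_{t<T}b_t,\sum_{t<T}b_t\Big]\le\sum_{t<T}a_t^2 .$$
Move this sum and the terms $a_u^2$ to the left. The coefficient of $a_t^2$ becomes $(m-t)-(T-1-t)-1=m-T$. Hence, with
$$U_T=\frac1m\sum_{t<T}a_t^2,\qquad F_T=w+\frac1m\sum_{t<T}a_t,$$
we obtain
$$(m-T)\,U_T\le CmwF_T. \tag{7}$$

*Step 3: closing the estimate.* Let $L=\log(e/\varepsilon_T)$. Both $\sum_{t<T}1/(m-t)$ and $\sum_{j=1}^T1/(m-j)$ are at most $L$. Since $F_j$ is nondecreasing, (7) gives
$$\frac1{m^2}\sum_{t<T}(m-t)a_t^2=\frac1m\Big[(m-T)U_T+\sum_{j=1}^TU_j\Big]\le CwF_TL .$$
Cauchy–Schwarz with weights $m-t$ yields $(F_T-w)^2\le CwF_TL^2$, and so $F_T\le CwL^2$. Taking $T=m-1$ and using $a_{m-1}\le1$ proves the last inequality in (4).

Substituting back in (7) gives $U_T\le Cw^2L^2/\varepsilon_T$. For $t\le m-2$, choose $T=t+\lfloor(m-t)/2\rfloor$. Then $T-t\ge m\varepsilon_t/3$ and $\varepsilon_T\ge\varepsilon_t/2$. Monotonicity gives $(T-t)a_t^2\le mU_T$, which is the required bound. For $t=m-1$ it follows from $a_t\le1$. •

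## 6. THE RESERVE IS NECESSARY

The next result shows that the exponent in Theorem 2 is exact. As usual in worst-case statements, the distribution may depend on $m$.

THEOREM 3 *(Early breakdown). Let $s>0$ and $\gamma>\min(1/2,1/s)$. There are $d$ and $c>0$, depending only on $s$ and $\gamma$, with the following property. For all large $m$ and every $k$, some distribution in $\mathcal C(s,1)$ on $\mathbb R^d$ has*
$$\mathcal E_t\ge c\quad\text{whenever}\quad\varepsilon_t\le m^{-\gamma}. \tag{8}$$
*Moreover, there is an absolute constant $C_0$ such that, for every $d$, (8) holds with $\gamma=C_0/d$ and $c=c(d)$ for some distribution in $\mathcal C(d,1)$ on $\mathbb R^d$.* □

The construction builds on the doubling chain that defeats greedy in the adversarial model [9]. Here the chains must be driven by random fluctuations alone, so we merge them along a tree.

*Proof.* We take $Y=r^*(X)$; independent noise would not change (2).

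First take two atoms $z,z'$ of mass $1/2$ at distance $2^{-1/s}$, with $r^*(x)=\|x-z\|$. Suppose $t\ge m-\sqrt m$. With probability bounded below, $z$ holds at most $n/2$ sensors and has received at least $m/2$ queries, so it is empty. This proves (8) for $\gamma\ge1/2$.

For $s>2$, fix a large integer $P\ge8$ and set
$$\Lambda=2^{P-2},\qquad K=\lfloor\Lambda^s\rfloor,\qquad \beta=2^{-P}/320,\qquad W_j=(2K)^j/4 .$$
Since $s>2$, we can make $K\beta^2/P^3$ as large as we wish.

*Step 1: the configuration.* Take lengths $H_j=\Lambda H_{j-1}$. A *unit* of level $j$ has a center $z_0$, a unit vector $e$, and points
$$z_i=z_0+2^{i-1-P}H_j\,e,\qquad 1\le i\le P+1 .$$
We call $z_{P+1}$ its *exit* and the segment $[z_0,z_P]$ its *stem*.

A unit of level $0$ has one atom, at $z_P$, of probability $W_0/m$. A unit of level $j\ge1$ has atoms at $z_0,\dots,z_P$, each of probability $W_j/m$. It also contains $K$ child units of level $j-1$, with common exit $z_0$ and centers $z_0+H_{j-1}u_a$. The unit vectors $u_a$ satisfy
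$$\langle u_a,e\rangle=-1/4,\qquad \langle u_a,u_b\rangle\le1/4\quad(a\ne b).$$
To obtain them, take $u_a=(-e+\sqrt{15}\,v_a)/4$, where the $v_a\perp e$ are unit vectors with mutual inner products at most $1/5$. A random choice provides these in dimension $d=O(\log K)$.

A level-$j$ unit has total probability at most $2(P+1)W_j/m$. Let $J$ be the largest level for which this bound is at most $1$. Take one level-$J$ unit and put the remaining probability at its exit. Then
$$(2K)^J\le m,\qquad W_J/m\ge1/(4K(P+1)).$$

By induction, every atom of a level-$j$ unit is within $H_j/32$ of its stem, so the unit has diameter at most $H_j$. There are $K^{J-j}$ such units. Covering them and the remaining atoms separately shows that $\max\{1,(P+3)(\Lambda H_J/\delta)^s\}$ sets of diameter $\delta$ suffice. We fix the constant $H_J$ small enough to obtain $A=1$.

*Step 2: where queries go.* We claim that every atom outside a level-$j$ unit, except its exit, is farther than $H_j/2$ from its stem. This is clear for $j=J$. Descending, there are three cases.

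- Stems of siblings are at least $\sqrt{3/8}\,H_j$ apart, and $\sqrt{3/8}-1/32>1/2$.
- The points $z_1,\dots,z_{P+1}$ of the parent are farther than $H_j/2$, because $\langle u_a,e\rangle<0$.
- All other atoms outside the parent are farther than $H_{j+1}/2-H_j>H_j/2$, by induction.

Next, every atom $y$ of a child satisfies $\langle y-z_0,e\rangle<0$ and $\|y-z_0\|>H_{j-1}/4=\|z_1-z_0\|$. Also $\|z_{i+1}-z_i\|=\|z_i-z_0\|$ for $i\ge1$. Together these facts give:

(G) *For $0\le i\le P$, every atom other than $z_0,\dots,z_{i+1}$ is strictly farther from $z_i$ than $z_{i+1}$ is. The nearest other atom to a level-$0$ atom is its exit.*

*Step 3: good units.* Let $R(z)$ be the number of sensors at $z$, divided by $k$. Let $D(z;\alpha,\alpha')$ count the queries at $z$ with $\alpha\ge\varepsilon_t>\alpha'$. Put $q=2^{-1-1/P}$ and define the deadlines
$$\alpha_{j,i}=\beta^{j-1}q^i/160,\qquad\text{so that }\alpha_{j,P}=\beta^j .$$
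A level-$0$ unit is *good* if its atom has $R\le1/2$ and $D(\cdot\,;1,\alpha_{1,0})\ge1$. A unit of level $j\ge1$ is *good* if:

(a) at least $K/20$ of its children are good;

(b) $R(z_0)-D(z_0;1,\alpha_{j,0})\le2\alpha_{j,0}W_j$;

(c) $R(z_i)-D(z_i;1,\alpha_{j,i})\le D(z_{i-1};\alpha_{j,i-1},\alpha_{j,i})$ for $1\le i\le P$;

(d) $D(z_P;\beta^j,\alpha_{j+1,0})\ge\beta^jW_j/2$.

In a good unit of level $j\ge1$, the atom $z_i$ is empty once $\varepsilon_t\le\alpha_{j,i}$. We prove this by induction on $j$, and then on $i$.

Suppose $z_0$ is not empty at its deadline. Each query at $z_0$ has then taken $k$ of its sensors. By (G) and (d), each good child has drawn at least $k\beta^{j-1}W_{j-1}/2$ sensors from $z_0$. This is also true of a good level-$0$ child, which draws at least $k/2$. By (a), the children have drawn at least $2k\alpha_{j,0}W_j$ in total, and (b) shows that $z_0$ is empty after all.

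Suppose $z_i$, $i\ge1$, is not empty at its deadline. By (G), it has supplied $k$ sensors to every query counted in (c), which is again a contradiction.

*Step 4: every unit is good with probability at least $1/10$.* At level $0$, Markov's inequality gives $R\le1/2$ with probability at least $1/2$. Independently, the required query arrives with probability at least $1/5$.

Let $j\ge1$. Goodness is decreasing in the sensor counts, and increasing in the query indicators, at the unit's own atoms. We use three facts from [16]: multinomial vectors are negatively associated; independent unions of negatively associated families are negatively associated; and increasing functions of disjoint subfamilies have nonpositive covariance. Apply them to the negated sensor counts and the query indicators. The number of good children then has variance at most its mean, which is at least $K/10$. So (a) fails with probability at most $40/K$.

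Each of the $P+2$ inequalities in (b)–(d) involves at most three terms, each of variance at most $W_j$. Each holds in expectation with margin at least $\beta^jW_j/(2P)$, up to rounding errors of at most $2$. For (c), the margin is $(1-2q)\alpha_{j,i-1}W_j$, and $1-2q\ge1/(2P)$. Since $\beta^{2j}W_j\ge K\beta^2/2$, Chebyshev's inequality bounds the total failure probability by $O(P^3/(K\beta^2))$. For large $P$, the unit is therefore good with probability at least $1/2$.

*Step 5: conclusion.* Let $z_0,\dots,z_P$ belong to the top unit, and take $r^*(x)=\|x-z_P\|$. When $\varepsilon_t\le\beta^J$, these atoms are all empty with probability at least $1/10$, and this event is independent of $Q_t$. By (G), a query at $z_P$ is then answered from distance at least $H_J/2$. Hence
$$\mathcal E_t\ge\frac1{10}\cdot\frac{W_J}m\cdot\frac{H_J^2}4\ge c .$$
Since $(2K)^J\le m$, we have $\beta^J\ge m^{-\gamma_0}$, where
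$$\gamma_0=\frac{\log(1/\beta)}{\log(2K)}\le\frac{P+9}{s(P-2)} .$$
For large $P$ this is below $\gamma$, which proves the first statement.

For the second, fix $P=8$ and let $s$ be a small constant multiple of $d$. For large $d$, the construction fits in $\mathbb R^d$, the ratio $K\beta^2/P^3$ is large, and $\gamma_0=O(1/d)$. The remaining values of $d$ are covered by the two-atom example after enlarging $C_0$. •

Theorem 2 used the inner product to complete a square. Without an inner product, the bound (4) is false.

PROPOSITION 1 *(Non-Euclidean timers). Let $k=1$ and $s>2$. There is $c>0$ such that, for arbitrarily small $\varepsilon$ and all sufficiently large $n$, some distribution on a finite metric space meets the conditions of Definition 1 (other than being Euclidean) with $A=3\cdot2^s$, and has*
$$\mathcal E_t\ge c\,w^2\varepsilon^{-2.2}\qquad\text{at } t=\lceil(1-\varepsilon)n\rceil. \qquad\square$$

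Every finite metric space embeds isometrically in some $\mathbb R^d$ with the maximum norm, so this applies to that norm.

*Proof.* Fix $J$, and put $p=1/(J+7)$ and $\ell_j=1.95^{j-1}w/2$. We use the path metric of a tree.

The root has mass $p$. It is joined by edges of length $w$ to $2n$ *outer* points, which share mass $6p$ equally. It is also the root of a ternary tree of depth $J$, whose depth-$j$ nodes have mass $p3^{-j}$. A depth-$j$ node that is child number $i\in\{1,2,3\}$ hangs on an edge of length $(1+i/1000)\ell_j$.

For large $n$ the covering condition holds. Indeed, there are at most $3n=3w^{-s}$ points, at most $3^{J+1}$ sets are needed when $\delta\ge2w$, and the diameter is $O(2^Jw)$.

By induction on $j$, a depth-$j$ node is at distance at least $2\ell_j$ from every point that is neither its ancestor nor its descendant. Its children are closer than that. So, once a node and its ancestors are empty, its queries go to its children in the order $1,2,3$. The same holds for the root.

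Let $n\to\infty$ and apply the law of large numbers. At least half of the outer points hold no sensor. The root therefore serves queries at rate at least $4p$ while it lasts, and is empty by the deadline $\varepsilon_t=1/2$.

If a node has deadline $\alpha$, give its child $i$ the deadline $\alpha_i=0.74^i\alpha$, with $\alpha_0=\alpha$. Let $p'$ be the child's mass. It receives its own queries throughout, and its parent's between $\alpha_{i-1}$ and $\alpha_i$. This demand exceeds its supply in expectation by $np'(3\alpha_{i-1}-4\alpha_i)>0$. Hence all deadlines are met with probability tending to one.

Let $B$ be the set of depth-$J$ nodes whose child numbers along the path from the root sum to at most $2J$. By symmetry, $\mu(B)\ge p/2$. All of $B$ is empty by $\varepsilon=0.74^{2J}/2$. With $Y=\rho(X,B)$ we get $\mathcal E_t\ge p\,\ell_J^2/3$ for large $n$. The claim follows because $1.95^2>0.74^{-4.4}$. •

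## 7. CONCLUSIONS

NN access needs no energy management when queries follow the training distribution. On average over its lifetime, a network of single-use sensors attains the classical NN limits in every separable metric space. On the Euclidean class $\mathcal C(s,A)$, the worst-case critical reserve is $m^{\max(1/2,\,1-1/s)+o(1)}$ unanswered queries.

Two points are not settled. We do not know whether the logarithms in (4) are needed. Also, if the ambient dimension is prescribed to be $d$ and all bounded supports are allowed, the critical exponent is $1/2$ for $d\le2$. For $d\ge3$ we only place it between $\max(1/2,\,1-C_0/d)$ and $1-1/d$.

## 8. REFERENCES

[1] S. Marano, V. Matta, and P. Willett, "Nearest-neighbor distributed learning under communication constraints," in *Proc. IEEE ICASSP*, 2013.

[2] T. M. Cover, "Estimation by the nearest neighbor rule," *IEEE Trans. Inf. Theory*, vol. 14, pp. 50–55, 1968.

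[3] R. S. Blum and B. M. Sadler, "Energy efficient signal detection in sensor networks using ordered transmissions," *IEEE Trans. Signal Process.*, vol. 56, pp. 3229–3235, 2008.

[4] J. B. Predd, S. R. Kulkarni, and H. V. Poor, "Consistency in models for distributed learning under communication constraints," *IEEE Trans. Inf. Theory*, vol. 52, pp. 52–63, 2006.

[5] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, pp. 595–620, 1977.

[6] F. Cérou and A. Guyader, "Nearest neighbor classification in infinite dimension," *ESAIM Probab. Stat.*, vol. 10, pp. 340–355, 2006.

[7] S. Hanneke, A. Kontorovich, S. Sabato, and R. Weiss, "Universal Bayes consistency in metric spaces," *Ann. Statist.*, vol. 49, 2021.

[8] M. Blanchard, "Universal online learning: an optimistically universal learning rule," arXiv:2201.05947, 2022.

[9] B. Kalyanasundaram and K. Pruhs, "Online weighted matching," *J. Algorithms*, vol. 14, pp. 478–488, 1993.

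[10] E. Balkanski, Y. Faenza, and N. Périvier, "The power of greedy for online minimum cost matching on the line," arXiv:2210.03166, 2022.

[11] M. Yang and S. H. Yu, "Optimal analysis of Greedy for stochastic online Euclidean matching: flat torus to the rescue," arXiv:2609.23947, 2026.

[12] Y. Kanoria, "Dynamic spatial matching," arXiv:2105.07329, 2021.

[13] T. Harada, "Online metric matching with unknown i.i.d. arrivals," arXiv:2611.04275, 2026.

[14] F. Chazal, D. Cohen-Steiner, and Q. Mérigot, "Geometric inference for probability measures," *Found. Comput. Math.*, vol. 11, pp. 733–751, 2011.

[15] R. M. Dudley, "The speed of mean Glivenko–Cantelli convergence," *Ann. Math. Statist.*, vol. 40, pp. 40–50, 1969.

[16] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, pp. 286–295, 1983.
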